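# Online Bellman Residual Minimization at a Fixed Learning-Rate Ratio: Convergence or Universality

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask what the online primal-dual algorithm for Bellman residual minimization can do when the ratio $\kappa$ of its dual to its primal learning rate is held fixed. We consider the tabular case, where the optimal value function is the only stationary point. Define the inflow of a state as the sum of all transition probabilities into it. For finite MDPs with discount $\gamma$ and inflows at most $\Lambda>\max\{2,\gamma^{-2}\}$, we prove an exact dichotomy at
$$\kappa_*=(1+\gamma\sqrt\Lambda)^2 .$$
If $\kappa\ge\kappa_*$, the algorithm converges almost surely on every such MDP. If $\kappa<\kappa_*$, it is universal: for any smooth flow that points into a ball of $\mathbb R^d$, there is a two-action MDP in which $d$ entries of the Q-table track that flow to any prescribed accuracy. The tracking holds from an open set of initial points, with high probability, on all time windows at once.

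## 1 Introduction

Bellman residual minimization estimates a value function by gradient descent on the squared error in the Bellman equation (Baird, 1995). An unbiased gradient requires two independent successors of each state-action pair. A saddle point formulation removes this requirement by introducing a dual variable that learns the residual (Antos et al., 2008; Dai et al., 2018).

The manuscript *Online Bellman Residue Minimization via Saddle Point Optimization* (Anonymous, n.d.) turns this formulation into an online algorithm for control. Its analysis requires the primal and dual learning rates to satisfy $\alpha_t/\beta_t\to0$. Its experiments use fixed ratios, and report success with equal rates and failure at $\alpha_t/\beta_t=100$. Since the experiments use neural networks, they do not show whether the sensitivity comes from the networks or from the algorithm.

We therefore remove function approximation and ask which behaviors remain possible at a fixed ratio. There are good reasons to expect convergence. The tabular objective has no stationary point other than $Q^*$ (Lee & Yang, 2026). Moreover, with the greedy policy frozen, the algorithm is GTD2, which converges at every fixed ratio (Sutton et al., 2009).

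Our main contribution is to show that the maximum over actions alone can produce arbitrary dynamics. This happens at every discount factor and every fixed ratio. We also locate the boundary exactly: under a bound on the inflows, universality holds at every ratio below $\kappa_*$, and global convergence holds at every other ratio.

**Related Work.** Lin et al. (2020) and Yang et al. (2020) prove convergence of gradient descent ascent at sufficiently large fixed ratios. Kang & Jang (2025) do so for soft Bellman residual minimization, with ratio $1+(L/\mu)^2$, where $L$ is the smoothness constant and $\mu$ the inner Polyak–Łojasiewicz constant. The convergence half of our dichotomy adapts their potential function, and its cancellation of cross terms, to the hard maximum.

On the negative side, Li et al. (2022) determine the order of the ratio needed for local convergence. Ha (2026) uses a limit cycle to show that a ratio of order $(L/\mu)^2$ is needed for global convergence in nonconvex–PŁ games. These results use freely designed smooth games and hold up to constant factors. Here the game must come from a tabular MDP, the threshold is exact, and a cycle is only one of the possible outcomes. We know of no earlier nonconvergent tabular instance of this algorithm with Robbins–Monro learning rates.

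Universality theorems are known for competing species (Smale, 1976) and for replicator dynamics in matrix games (Andrade et al., 2021). In our setting there is a single agent, and the objective has a unique stationary point. The idea of defeating a value-learning method with a curved family of value functions goes back to Tsitsiklis & Van Roy (1997). They impose the curve through the parametrization, whereas ours is generated by the MDP.

**Notation.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, $\mathbf 1$ for the all-ones vector, and $\mathbb B$ for the closed unit ball of $\mathbb R^d$. A matrix is Hurwitz if all its eigenvalues have negative real part. For complex matrices, $^*$ denotes the conjugate transpose.

## 2 Value Function Estimation in Finite MDPs

Let $(\mathcal S,\mathcal A,P,r,\gamma)$ be a finite MDP with $\gamma\in(0,1)$. The Bellman residual of a table $Q$ is
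$$\delta_Q(s,a)=Q(s,a)-r(s,a)-\gamma\sum_{s'}P(s'|s,a)\max_{a'}Q(s',a').$$
Its unique zero is $Q^*$, and
$$(1-\gamma)\|Q-Q^*\|_\infty\le\|\delta_Q\|_\infty\le2\|Q-Q^*\|_\infty.\tag{2.1}$$

For a randomized policy $\pi$, put $(\Pi_\pi Q)(s)=\sum_a\pi(a|s)Q(s,a)$ and $A_\pi=I-\gamma P\Pi_\pi$. The matrix $A_\pi$ is always invertible.

The **inflow** of a state $s'$ is $\sum_{s,a}P(s'|s,a)$. In a deterministic MDP this is the in-degree. The average inflow is $|\mathcal A|$, and no inflow exceeds $|\mathcal S||\mathcal A|$.

## 3 The Saddle Point Algorithm at a Fixed Ratio

**Assumption 3.1.** The pairs $(s_t,a_t)$ are drawn independently from a distribution $\rho$ of full support, and $s_t'\sim P(\cdot|s_t,a_t)$. The learning rates are positive and deterministic, with
$$\beta_t=\kappa\alpha_t,\qquad \sum_t\beta_t=\infty,\qquad\sum_t\beta_t^2<\infty.$$

Let $D=\operatorname{diag}(\rho)$. The saddle point problem is $\min_Q\max_\mu\{\mu^\top D\delta_Q-\tfrac12\mu^\top D\mu\}$. With $e_{s,a}$ denoting coordinate vectors, the algorithm of Anonymous (n.d.) takes the following form.

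> **Algorithm 1 (tabular primal-dual Q-learning).** For $t=0,1,\dots$, sample $(s_t,a_t,s_t')$ and choose $a_t'\in\arg\max_aQ_t(s_t',a)$ by a fixed tie-breaking rule. Set
> $$\mu_{t+1}=\mu_t+\beta_t\big[Q_t(s_t,a_t)-r(s_t,a_t)-\gamma Q_t(s_t',a_t')-\mu_t(s_t,a_t)\big]e_{s_t,a_t},$$
> $$Q_{t+1}=Q_t-\alpha_t\,\mu_t(s_t,a_t)\big[e_{s_t,a_t}-\gamma e_{s_t',a_t'}\big].$$

The original algorithm also projects onto balls. We omit the projections and prove boundedness instead.

On the clock $\sum\beta_t$, the mean dynamics are the differential inclusion
$$\dot Q=-\kappa^{-1}A_\pi^\top D\mu,\qquad\dot\mu=D(\delta_Q-\mu),\tag{3.1}$$
where $\pi$ ranges over the randomized policies that are greedy for $Q$.

## 4 Theoretical Results

Throughout, $\kappa_*=(1+\gamma\sqrt\Lambda)^2$. We begin with the convergent side.

**Theorem 4.1 (Convergence).** Let $\Lambda>1$ and $\kappa\ge\kappa_*$. Under Assumption 3.1, on every finite MDP with inflows at most $\Lambda$ and from every initial point, $(Q_t,\mu_t)\to(Q^*,0)$ almost surely.

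The threshold does not involve $\rho$ or the action gaps, and it stays bounded as $\gamma\to1$.

To describe the other side, call a smooth, compactly supported vector field $f$ on $\mathbb R^d$ *admissible* if $\langle f(z),z\rangle<0$ whenever $|z|=1$. Write $\varphi_s$ for its flow.

**Theorem 4.2 (Universality).** Let $\Lambda>\max\{2,\gamma^{-2}\}$ and $0<\kappa<\kappa_*$. For every admissible $f$ and every $\varepsilon>0$, there exist:

- a finite MDP with two actions, discount $\gamma$ and inflows at most $\Lambda$;
- a full-support behavior policy whose chain is irreducible and aperiodic, with stationary distribution $\rho$;
- $d$ state-action pairs, whose entries in $Q$ we denote by $Z(Q)\in\mathbb R^d$;
- an open set $\mathcal O$ of initial points with $\{Z(Q):(Q,\mu)\in\mathcal O\}\supseteq\mathbb B$;
- constants $\sigma,C>0$,

such that the following holds. Run Algorithm 1 from a point of $\mathcal O$ under Assumption 3.1, and put $\tau_t=\sigma\sum_{i<t}\beta_i$. With probability at least $1-C\sum_t\beta_t^2$, we have $|(Q_t,\mu_t)|\le C$ and $|Z(Q_t)|<1+\varepsilon$ for all $t$, and
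$$\big|Z(Q_{t'})-\varphi_{\tau_{t'}-\tau_t}(Z(Q_t))\big|<\varepsilon\quad\text{for all }t\le t'\text{ with }\tau_{t'}-\tau_t\le1.\tag{4.1}$$

Rescaling $f$ replaces the window length $1$ by any other length. Since the iterates are bounded, the theorem also applies to the projected algorithm with sufficiently large balls.

The construction has three ingredients. First, the Bellman equations of frequently sampled pairs act as constraints, and they can confine the Q-table near a prescribed curved manifold. Second, the dual variable lags behind the residual. When $\kappa<\kappa_*$, this lag can push the table steadily around a circle in the manifold. Third, a small deformation of the manifold at twice the frequency of rotation converts that motion into a slow drift along $f$.

## 5 Examples

The first example shows that the threshold in Theorem 4.1 cannot be lowered.

**Corollary 5.1.** Let $\Lambda>\max\{2,\gamma^{-2}\}$. Algorithm 1 converges almost surely for all finite MDPs with inflows at most $\Lambda$, all initial points, and all choices in Assumption 3.1 if and only if $\kappa\ge\kappa_*$. In particular, for no $\gamma\in(0,1)$ does one fixed ratio work on all finite MDPs.

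*Proof.* Sufficiency is Theorem 4.1. For necessity, take an admissible planar field with radial speed $\frac12-|z|$ and angular speed $\pi$ on $\frac14\le|z|\le1$. Apply Theorem 4.2 with $\varepsilon=1/100$, $|Z(Q_0)|=\frac12$ and small learning rates.

Divide time into windows of $\tau$-length between $\frac12$ and $1$. By (4.1), the distances from the circle $|z|=\frac12$ at the endpoints satisfy $\Delta_{j+1}\le e^{-1/2}\Delta_j+\varepsilon$, so $\Delta_j<3\varepsilon$. In each window the flow turns through an angle in $[\pi/2,\pi]$. Consecutive endpoints are therefore more than $\frac12$ apart. For the last claim, let $\Lambda\to\infty$. ∎

For instance, $\gamma=0.9$ and $\Lambda=3$ give $\kappa_*\approx6.55$, so equal learning rates lie in the universal regime. The Lorenz field has a trapping ellipsoid, and so becomes admissible after an affine change of coordinates and a cutoff. Three Q-values can thus follow the Lorenz equations indefinitely, in the sense of (4.1).

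## 6 Conclusion

Timescale separation is needed for primal-dual Bellman residual minimization even without function approximation. The largest inflow determines exactly how much is needed in the worst case, and any smaller amount permits arbitrary dynamics. The construction is qualitative: its sampling distribution is highly nonuniform, and we do not bound the number of states. We also do not determine the exact threshold when $\Lambda\le\max\{2,\gamma^{-2}\}$.

## References

G. P. Andrade, R. Frongillo and G. Piliouras. Learning in matrix games can be arbitrarily complex. *COLT*, 2021.

Anonymous. Online Bellman residue minimization via saddle point optimization. Manuscript, n.d.

A. Antos, C. Szepesvári and R. Munos. Learning near-optimal policies with Bellman-residual minimization based fitted policy iteration and a single sample path. *Machine Learning*, 71, 2008.

J.-P. Aubin and A. Cellina. *Differential Inclusions*. Springer, 1984.

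L. Baird. Residual algorithms: Reinforcement learning with function approximation. *ICML*, 1995.

A. R. Barron. Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Trans. Inform. Theory*, 39, 1993.

M. Benaïm, J. Hofbauer and S. Sorin. Stochastic approximations and differential inclusions. *SIAM J. Control Optim.*, 44, 2005.

V. S. Borkar and S. P. Meyn. The O.D.E. method for convergence of stochastic approximation and reinforcement learning. *SIAM J. Control Optim.*, 38, 2000.

B. Dai et al. SBEED: Convergent reinforcement learning with nonlinear function approximation. *ICML*, 2018.

J. Ha. Stochastic gradient descent ascent is suboptimal for nonconvex-PŁ min-max games. arXiv:2610.07814, 2026.

E. H. Kang and K. Jang. Statistical complexity of soft Bellman residual minimization. arXiv:2508.18741, 2025.

D. Lee and H. Yang. Bellman residual minimization for control: Geometry, stationarity, and convergence. arXiv:2601.18840, 2026.

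H. Li, F. Farnia, S. Das and A. Jadbabaie. On convergence of gradient descent ascent: A tight local analysis. *ICML*, 2022.

T. Lin, C. Jin and M. I. Jordan. On gradient descent ascent for nonconvex-concave minimax problems. *ICML*, 2020.

R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.

S. Smale. On the differential equations of species in competition. *J. Math. Biol.*, 3, 1976.

R. S. Sutton et al. Fast gradient-descent methods for temporal-difference learning with linear function approximation. *ICML*, 2009.

A. N. Tikhonov. Systems of differential equations containing small parameters in the derivatives. *Mat. Sbornik*, 31, 1952.

J. N. Tsitsiklis and B. Van Roy. An analysis of temporal-difference learning with function approximation. *IEEE Trans. Automat. Control*, 42, 1997.

J. Yang, N. Kiyavash and N. He. Global convergence and variance reduction for a class of nonconvex-nonconcave minimax problems. *NeurIPS*, 2020.

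## A Auxiliary Lemmas

The proof of Theorem 4.2 passes through several limits, so we first isolate a property that survives each of them. The standard Facts C.1–C.3 are stated in Appendix C.

Fix $f$ and $\varepsilon$. A set-valued map is *regular* if it is locally bounded, has closed graph, and has nonempty convex values. A *system* is an inclusion $\dot X\in\Phi(X)$, with $\Phi$ regular on an open Euclidean set $\mathcal U$, together with a continuous readout $Z:\mathcal U\to\mathbb R^d$. The right side of (3.1) is regular.

**Definition A.1.** A compact set $K\subset\mathcal U$ is a *trap* with period $T>0$ if $Z(\operatorname{int}K)\supseteq\mathbb B$ and the following hold.

1. All solutions starting in $K$ remain in one compact set $K^+\subset\mathcal U$ up to time $2T$.
2. Every such solution satisfies $X(T)\in\operatorname{int}K$ and, for all $t,s\in[0,T]$,
$$|Z(X(t))|<1+\varepsilon,\qquad|Z(X(t+s))-\varphi_{s/T}(Z(X(t)))|<\varepsilon.\tag{A.1}$$

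Given a trap, $\mathcal N\subset\mathcal U$ always denotes a compact neighborhood of $K^+$.

**Lemma A.2 (Limits).** Let $X_j:[0,T_j]\to\mathcal N$, with $T_j\le2T$, be continuous paths starting in a trap $K$. Suppose every subsequence has a further subsequence along which $T_j$ converges and the paths converge uniformly to a solution. (Paths are extended as constants after $T_j$.)

Then, for large $j$, the path $X_j$ avoids $\partial\mathcal N$. If $T_j=2T$, it also satisfies condition 2, even when its readout is perturbed by a uniform $o(1)$.

*Proof.* Otherwise, extract a convergent subsequence of failures. Its limit is a solution from $K$, so it stays in $K^+\subset\operatorname{int}\mathcal N$, and it satisfies condition 2 if it has length $2T$. These properties are open under uniform convergence, a contradiction. ∎

The next lemma is a version of Tikhonov's (1952) theorem for traps.

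**Lemma A.3 (Fast variables).** Let $\Phi(X,Y)$ be regular, $Y^\circ$ locally Lipschitz, and $J$ Hurwitz. Consider systems indexed by $w$, with a common readout $Z(X,Y)$. Suppose that in a fixed neighborhood of the graph of $Y^\circ$ their solutions satisfy
$$\dot X\in\Phi(X,Y),\qquad\dot Y=wJ\big(Y-Y^\circ(X)\big)+O(1),$$
where $O(1)$ is locally bounded, uniformly in $w$. If the reduced system obtained by setting $Y=Y^\circ(X)$ has a trap, then so does the full system for all large $w$.

*Proof.* Put $E=Y-Y^\circ(X)$ and $K_w=\{X\in K,\ |E|\le w^{-1/2}\}$. Start in $K_w$ and stop when $X$ reaches $\partial\mathcal N$. While $E$ is small, $\dot X$ is bounded, so $\dot E=wJE+O(1)$. Hence, for constants $C,c>0$,
$$|E(t)|\le C\big(e^{-cwt}w^{-1/2}+w^{-1}\big).$$
Thus $E$ does remain small, and it tends to zero uniformly as $w\to\infty$.

The paths $X$ are uniformly Lipschitz, and by Fact C.1 their limits solve the reduced system. Lemma A.2 applies to every sequence of them with $w\to\infty$. Since also $|E(T)|<w^{-1/2}$ for large $w$, the set $K_w$ is a trap. ∎

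We will often use that
$$\begin{pmatrix}0&-\Sigma\\I&-I\end{pmatrix}\text{ is Hurwitz for every symmetric }\Sigma\succ0.\tag{A.2}$$
Indeed, its eigenvalues solve $s^2+s+c=0$ with $c$ an eigenvalue of $\Sigma$.

The last lemma describes what two-action states can compute. Let $\mathcal B=[-6,6]^n$. Let $\mathcal C$ be the cone of finite sums $\sum_l\max\{\ell_{l1},\ell_{l2}\}$, where each $\ell_{la}$ is affine with entrywise nonnegative gradient. Let $\overline{\mathcal C}$ be its closure under uniform convergence on $\mathcal B$. The proof uses a Fourier expansion in the manner of Barron (1993).

**Lemma A.4.** There is a smooth function $\Gamma$ such that, for every smooth $g:\mathbb R^n\to\mathbb R$, we have $\Gamma+tg\in\overline{\mathcal C}$ for all sufficiently small $t\ge0$.

*Proof.* Put $L_0=1+6\sqrt n$. Let $\phi$ be convex and $L_0$-Lipschitz on $[-6\sqrt n,6\sqrt n]$, and let $e$ be a unit vector. The piecewise linear interpolants of $\phi$ have the form
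$$c+c_0s+\sum_{j\ge1}c_j(s-s_j)_+,\qquad |c_0|\le L_0,\quad c_j\ge0,\quad\sum_{j\ge1}c_j\le2L_0.$$
Moreover,
$$(e^\top\theta-s_j)_++\mathbf 1^\top\theta=\max\{(e+\mathbf 1)^\top\theta-s_j,\ \mathbf 1^\top\theta\}\in\mathcal C.$$
It follows that $\phi(e^\top\theta)+3L_0\mathbf 1^\top\theta\in\overline{\mathcal C}$.

Set $\Gamma=|\theta|^2/2+3nL_0\mathbf 1^\top\theta$. Complete $e$ to an orthonormal basis and apply the preceding observation in each direction. This shows that $\overline{\mathcal C}$ contains $\Gamma$, and also
$$\Gamma+(1+\omega^2)^{-1}\cos(\omega e^\top\theta+c)\qquad\text{for all real }\omega,c.$$
On $\mathcal B$, the function $g$ agrees with a smooth periodic function. It is therefore a series of these normalized cosines with summable coefficients, which can be made nonnegative by shifting phases. For small $t$, the function $\Gamma+tg$ is then a countable convex combination of the elements just found. ∎

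## B Proofs of the Main Results

### B.1 Proof of Theorem 4.1

**Step 1. Mean dynamics.** The row sums of $P$ equal $1$ and its column sums are at most $\Lambda$, so $\|P\|\le\sqrt\Lambda$. Since $\|\Pi_\pi\|\le1$, we get $\|A_\pi\|\le1+\gamma\sqrt\Lambda$. Equality would give a nonzero $x$ with $P\Pi_\pi x=-\sqrt\Lambda\,x$, which is impossible for a stochastic matrix. By compactness, $\max_\pi\|A_\pi\|^2<\kappa$.

Write $\delta=\delta_Q$ and $e=\delta-\mu$. The potential of Kang & Jang (2025) becomes $V=\frac12\delta^\top D\delta+\frac12e^\top De$. By Fact C.2, $\dot\delta=A_\pi\dot Q$ almost everywhere along (3.1). Therefore
$$\dot V=(\delta+e)^\top D\dot\delta-|De|^2=-\kappa^{-1}|A_\pi^\top D\delta|^2+\kappa^{-1}|A_\pi^\top De|^2-|De|^2\le-cV,$$
with $c>0$ independent of the rewards.

Put $X=(Q-Q^*,\mu)$. By (2.1), $V$ is comparable to $|X|^2$. Hence there is a $T$, independent of the rewards, such that every solution satisfies $|X(T)|\le|X(0)|/2$.

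**Step 2. Noise.** We use the rescaling idea of Borkar & Meyn (2000). For $c\in[0,1]$, let $\Phi_c$ be the right side of (3.1) for the reward $cr$, centered at its equilibrium. The map $(c,X)\mapsto\Phi_c(X)$ is regular, and $c\Phi_1(X)=\Phi_c(cX)$ for $c>0$. The iterates satisfy
$$X_{t+1}\in X_t+\beta_t\big(\Phi_1(X_t)+\xi_t\big),$$
where $\xi_t$ is a martingale difference. Both terms in parentheses are $O(1+|X_t|)$.

Divide time into deterministic blocks $[t_j,t_{j+1})$ over which $\sum\beta_t$ tends to $T$, and put $c_j=(1+|X_{t_j}|)^{-1}$. By the discrete Gronwall inequality, $c_j(1+|X_t|)$ is bounded on block $j$ by a deterministic constant independent of $j$. The martingale with increments $\beta_tc_j\xi_t$ on block $j$ is thus bounded in $L^2$, and it converges almost surely.

On that event, the interpolated paths $c_jX_t$ on the blocks are precompact. By Fact C.1, each limit solves $\dot X\in\Phi_c(X)$ for some $c\in[0,1]$. Step 1 now gives
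$$|X_{t_{j+1}}|\le\tfrac12|X_{t_j}|+o(1)\,(1+|X_{t_j}|).$$
Hence $X_{t_j}\to0$. Every limiting path then starts at zero, and so vanishes identically. This proves $X_t\to0$. ∎

### B.2 Proof of Theorem 4.2

We construct a trap for a smooth system on a manifold and then transfer it to an MDP. Until Step 6, a state may have a single action, and transition probabilities may sum to less than one, with the remainder meaning termination at value zero. We also allow any positive *weights* on the diagonal of $D$, since normalizing them only rescales time.

**Step 1. Towers.** Choose $\Lambda'$ with
$$\max\{2,\gamma^{-2}\}<\Lambda'<\Lambda,\qquad(1+\gamma\sqrt{\Lambda'})^2>\kappa.$$
A *tower* of height $H$ has $N_l$ states on level $l=0,\dots,H$, where $N_0=1$ and $N_{l+1}=\lfloor\Lambda'N_l\rfloor$. Each state on level $l+1$ has one action, which earns zero and moves to a uniform state on level $l$. All inflows are at most $\Lambda'$. Since $N_{l+1}/N_l\to\Lambda'>\gamma^{-2}$,
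$$M_H:=\sum_{l=0}^H\gamma^{2l}N_l\to\infty.\tag{B.1}$$

Let $P_H$ be the transition matrix of a tower whose base terminates, and put $B_H=I-\gamma P_H$. Testing on the vector equal to $(-1)^lN_l^{-1/2}$ on level $l$ gives
$$\|B_H\|^2\ge\frac1{H+1}\sum_{l=1}^H\Big(1+\gamma\sqrt{N_l/N_{l-1}}\Big)^2\longrightarrow(1+\gamma\sqrt{\Lambda'})^2.$$
Fix $H\ge1$ with $\|B_H\|^2>\kappa$.

The matrix $B_H^{-1}$ is nonnegative and its base column is positive, so $(B_H^\top B_H)^{-1}$ is entrywise positive. By Perron's theorem, the smallest eigenvalue of $B_H^\top B_H$ is simple and has a positive eigenvector.

Put $m=d+2$. The *host* consists of $5m+1$ disjoint copies of this tower. Let $B\in\mathbb R^{p\times p}$ be the corresponding block diagonal matrix. Since $\|B\|^2>\kappa$, we can write
$$\|B\|^2/\kappa=(1+u)(1+v),\qquad0<v<\min\{u,1/20\}.$$
Define
$$k=1+u+v,\qquad b=\frac{uv}{k},\qquad\Omega=\sqrt{u(1+v)},\qquad\Sigma=\frac{B^\top B}{\kappa(1+b)}.$$
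The top eigenvalue of $\Sigma$ is $k$, with multiplicity at least $5m+1$. A smaller eigenvalue has an entrywise positive unit eigenvector $e_+$.

We can therefore make an orthogonal, $\Sigma$-invariant identification
$$\mathbb R^p=\mathbb C\oplus\mathbb C^{2m}\oplus\mathbb R^m\oplus\mathbb R^{p-5m-2}.\tag{B.2}$$
Here $\Sigma$ acts as $k$ on the first two summands, and as $\Sigma_3,\Sigma_4\succ0$ on the others. The last basis vector of the third summand is $e_+$.

**Step 2. A rotating system that follows $f$.** Let $F$ be a smooth, compactly supported field on $\mathbb R^m$ that equals $(f(z_1,\dots,z_d),-z_{d+1},-z_{d+2})$ on $[-2,2]^m$. Take $C_0>\sup|F|$, and define $h:\mathbb R^m\to\mathbb C^{2m}$ by
$$h_{j,\pm}(z)=\sqrt{C_0\mp F_j(z)}\;e^{\pm iz_j}.$$
The norm $|h|$ is constant, and differentiation shows that the Jacobian $h'$ satisfies
$$h'(z)^*h(z)=2iF(z).\tag{B.3}$$

For $\eta>0$, consider the manifold in (B.2) consisting of the points
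$$g=\big(e^{i\psi},\ \eta e^{2i\psi}h(z),\ z,\ 0\big),\qquad\psi\in\mathbb R/2\pi\mathbb Z,\quad z\in(-2,2)^m.\tag{B.4}$$
Step 3 will identify it with an open Euclidean set. Let $\operatorname{Proj}_g$ be the orthogonal projection onto its tangent space at $g$. We study
$$\dot g=-\operatorname{Proj}_g\nu,\qquad\dot\nu=\Sigma(g+y)-\nu,\qquad\dot y=-b\nu,\tag{B.5}$$
where $\nu,y\in\mathbb R^p$ and the readout is $(z_1,\dots,z_d)$. We claim that (B.5) has a trap for all small $\eta$.

Write $\nu=(e^{i\psi}\nu_1,\eta e^{2i\psi}\nu_2,\nu_3,\nu_4)$, and decompose $y$ in the same way. Put $W=2i\dot\psi h+h'\dot z+\nu_2$. The first equation of (B.5) says that $\dot g+\nu$ is normal to the manifold. The system therefore becomes
$$\begin{aligned}
\dot\psi&=-\operatorname{Im}\nu_1-\eta^2\operatorname{Re}[(2ih)^*W],&\dot z&=-\nu_3-\eta^2\operatorname{Re}[h'^*W],\\
\dot\nu_1&=k(1+y_1)-(1+i\dot\psi)\nu_1,&\dot y_1&=-b\nu_1-i\dot\psi y_1,\\
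\dot\nu_2&=k(h+y_2)-(1+2i\dot\psi)\nu_2,&\dot y_2&=-b\nu_2-2i\dot\psi y_2,\\
\dot\nu_3&=\Sigma_3(z+y_3)-\nu_3,&\dot y_3&=-b\nu_3,\\
\dot\nu_4&=\Sigma_4y_4-\nu_4,&\dot y_4&=-b\nu_4.
\end{aligned}$$
The first line is a linear system for $(\dot\psi,\dot z)$ with matrix $I+O(\eta^2)$. The resulting vector field is smooth, including at $\eta=0$, and does not depend on $\psi$.

Set $\chi=z+y_3$ and $\zeta=(bz-y_3)/(1+b)$. Then $z=\zeta+\chi/(1+b)$ and
$$\dot\zeta=-\frac{b\eta^2}{1+b}\operatorname{Re}[h'^*W].\tag{B.6}$$

*The rotation at $\eta=0$.* The equations for $(\nu_1,y_1)$ are closed and have the equilibrium
$$\nu_1=1+v-i\Omega,\qquad ky_1=uv+iv\Omega,$$
at which $\dot\psi=\Omega$. In the real and imaginary parts of $(\nu_1,ky_1)$, the Jacobian is
$$\begin{pmatrix}-1&2\Omega&1&0\\-\Omega&v&0&1\\-uv&-v\Omega&0&\Omega\\0&0&-\Omega&0\end{pmatrix}.$$
Its characteristic polynomial $s^4+a_1s^3+a_2s^2+a_3s+a_4$ has the positive coefficients
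$$a_1=1-v,\quad a_2=3u+4uv-v,\quad a_3=u(1-2v-4v^2),\quad a_4=2u(1+v)(u-v).$$
Furthermore,
$$a_1a_2a_3-a_3^2-a_1^2a_4=uv\big[u(1-12v-14v^2)+1+v-2v^3\big]>0.$$
The Jacobian is Hurwitz by the Routh–Hurwitz criterion.

*The other variables at $\eta=0$.* The variable $\zeta$ is constant. By (A.2), the pairs $(\chi,\nu_3)$ and $(y_4,\nu_4)$ obey Hurwitz linear systems with equilibrium zero.

With the preceding variables at equilibrium, the system for $(\nu_2,y_2)$ is affine. Its eigenvalues are the roots of $s^2+s+uv$ shifted by $\pm2i\Omega$, so it is also Hurwitz. Put $u_1=4\Omega^2-uv>u$. At its equilibrium,
$$\nu_2=\frac{2ik\Omega}{-u_1+2i\Omega}\,h(\zeta).$$
Consequently $W=c_1h(\zeta)$ for a complex constant $c_1$ with
$$\operatorname{Im}c_1=2\Omega\Big(1-\frac{ku_1}{u_1^2+4\Omega^2}\Big)=2\Omega\,\frac{(u_1-u)(u_1-v)}{u_1^2+4\Omega^2}>0.\tag{B.7}$$

*The trap.* Let $E$ be the deviation of all variables other than $\psi$ and $\zeta$ from these equilibrium values. Equations (B.3), (B.6) and (B.7) give, locally uniformly in $\zeta$,
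$$\dot\zeta=\sigma_\eta\big[F(\zeta)+O(|E|+\eta^2)\big],\qquad\sigma_\eta=\frac{2b\operatorname{Im}c_1}{1+b}\,\eta^2>0.$$
Also,
$$\dot E=J(\zeta)E+O(|E|^2+\eta^2).$$
With $(\nu_2,y_2)$ listed last, $J(\zeta)$ is block lower triangular, and its diagonal blocks are constant and Hurwitz. Take a quadratic Lyapunov function for each block and give the last one a small weight. This yields an inner product with $\langle E,J(\zeta)E\rangle_*\le-c|E|_*^2$ for all $\zeta\in[-2,2]^m$.

Choose $0<\varepsilon'<\min\{\varepsilon,1\}/2$ such that $f$ points strictly into $(1+\varepsilon')\mathbb B$. Let
$$K=\big\{\zeta\in(1+\varepsilon')\mathbb B\times[-1,1]^2,\ \ |E|_*\le\eta,\ \ \psi\text{ arbitrary}\big\}.$$
For small $\eta$, the field points strictly inward on every face of $K$. In $K$ we have $z=\zeta+O(\eta)$ and $\dot\zeta=\sigma_\eta[F(\zeta)+O(\eta)]$. Gronwall's inequality gives (A.1) with $T=1/\sigma_\eta$. The points with $E=0$ show that the readout of $\operatorname{int}K$ covers $\mathbb B$. This proves the claim.

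**Step 3. A parametrization that an MDP can compute.** Let $n=d+3$ and write $\theta=(\theta',\theta'',\theta_n)\in\mathbb R^d\times\mathbb C\times\mathbb R$. Choose smooth functions $\phi_1,\phi_2$ on $\mathbb C$ that equal $\theta''/|\theta''|$ and $|\theta''|-3$, respectively, when $|\theta''|\ge1$. With $\Gamma$ from Lemma A.4, define
$$z(\theta)=\big(\theta',\ \phi_2(\theta''),\ C_1\Gamma(\theta)+C_2\theta_n\big),$$
$$G(\theta)=\big(\phi_1(\theta''),\ \eta\,\phi_1(\theta'')^2h(z(\theta)),\ z(\theta),\ 0\big).$$
In the standard coordinates of $\mathbb R^p$,
$$G=(C_1\Gamma+C_2\theta_n)e_++G^{(0)}+\eta G^{(1)}.$$
Here $G^{(0)}$ does not depend on $C_1,C_2,\eta$, and $G^{(1)}$ does not depend on $\eta$. Since $e_+$ is entrywise positive, Lemma A.4 permits the following choices, in this order.

1. Take $C_1$ so large that every coordinate of $\frac12C_1\Gamma e_++G^{(0)}$ lies in $\overline{\mathcal C}$.
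2. Take $C_2>0$ so large that $\partial z_m/\partial\theta_n>0$ on $\mathcal B$, and $\pm z_m>2$ on the faces $\theta_n=\pm6$.
3. Take $\eta$ so small that Step 2 applies and every coordinate of $\frac12C_1\Gamma e_++\eta G^{(1)}$ lies in $\overline{\mathcal C}$.

Then every coordinate of $G$ lies in $\overline{\mathcal C}$. The map $\theta\mapsto(\arg\theta'',z(\theta))$ is a diffeomorphism from
$$\Theta=\{\theta\in\operatorname{int}\mathcal B:\ |\theta''|>1,\ z(\theta)\in(-2,2)^m\}$$
onto the parameter domain in (B.4). Thus $G$ embeds $\Theta$ as that manifold.

We now regard (B.5) as a system in $(\theta,\nu,y)$ with readout $\theta'$. Its first equation reads
$$G'(\theta)^\top\big(G'(\theta)\dot\theta+\nu\big)=0.\tag{B.8}$$

**Step 4. Replacing the constraint by a penalty.** Let $\widehat G$ have coordinates in $\mathcal C$. Let $S>0$, and let $\Xi$ be symmetric with $I\preceq\Xi\preceq2I$. Consider the system
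$$\begin{gathered}
\dot g=-\lambda-\nu,\qquad\dot\nu=\Sigma(g+y)-\nu,\qquad\dot y=-b\nu,\\
\Xi\dot\theta+\mu_{\rm in}/\kappa=S\,\widehat G'^{\top}\lambda,\qquad\dot\mu_{\rm in}=\theta-\mu_{\rm in},
\end{gathered}\tag{B.9}$$
with $\lambda=S(g-\widehat G(\theta))$ and readout $\theta'$. Now $g$ ranges over all of $\mathbb R^p$, and $\widehat G'$ is any matrix whose $i$th row lies in $\partial\widehat G_i(\theta)$.

We claim that this system has a trap whenever $S$ is large and $\widehat G$ is uniformly close to $G$ on $\mathcal B$, for every such $\Xi$.

Let $K$ be the trap for (B.5), with neighborhood $\mathcal N$. Choose $R$ such that $|\theta|,|\nu|\le R-1$ on $\mathcal N$, and put
$$\widehat K=\{(\theta,\nu,y)\in K,\ |\lambda|\le R,\ |\mu_{\rm in}|\le R\}.$$
Start in $\widehat K$, and stop at time $2T$ or when $(\theta,\nu,y)$ reaches $\partial\mathcal N$. The last equation of (B.9) gives $|\mu_{\rm in}(t)|<R$ for $t>0$. By Fact C.2,
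$$\begin{aligned}
\frac1{2S}\frac d{dt}|\lambda|^2&=-|\lambda|^2-\lambda^\top\nu-\frac1S\Big(\dot\theta^\top\Xi\dot\theta+\frac{\mu_{\rm in}^\top\dot\theta}\kappa\Big)\\
&\le-|\lambda|\big(|\lambda|-R+1\big)+\frac{R^2}{4S\kappa^2}.
\end{aligned}$$
For large $S$, this is negative whenever $|\lambda|\ge R-\frac12$. Hence $|\lambda(t)|<R$ for $t>0$.

Now take any sequence of such stopped solutions with $S_j\to\infty$ and $\widehat G_j\to G$. The paths $g_j,\nu_j,y_j$ are uniformly Lipschitz, and $g_j-G(\theta_j)\to0$ uniformly. The embedding $G$ is bi-Lipschitz on compact subsets of $\Theta$. Along a subsequence, therefore, $(\theta_j,g_j,\nu_j,y_j)$ converges uniformly to a Lipschitz path with $g=G(\theta)$. Also, $\lambda_j$ converges weakly to $\lambda=-\dot g-\nu$.

By (B.9),
$$\int_0^t\widehat G_j'^{\top}\lambda_j\,ds=\frac1{S_j}\Big(\Xi_j[\theta_j(t)-\theta_j(0)]+\frac1\kappa\int_0^t\mu_{{\rm in},j}\,ds\Big)\longrightarrow0.$$
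Fact C.3 shows that $\widehat G_j'\to G'(\theta)$ uniformly. Hence $G'(\theta)^\top\lambda=0$ almost everywhere, which is (B.8). The limit solves (B.5), so Lemma A.2 shows that $\widehat K$ is a trap.

Fix such an $S$ and $\widehat G$, and write $\widehat G_i=\sum_l\max\{\ell_{il1},\ell_{il2}\}$.

**Step 5. A terminating MDP.** Choose $\iota_0>0$ with $\iota_0\sum_{i,l,a}\|\nabla\ell_{ila}\|_1\le\gamma$. Then
$$\Xi:=I+\iota_0^2\sum_{i,l,a}\nabla\ell_{ila}\nabla\ell_{ila}^\top$$
satisfies $I\preceq\Xi\preceq2I$. For a tower height $H'$ to be chosen, put
$$L=\sqrt{(1+b)S},\qquad\iota=(bM_{H'})^{-1/2},\qquad w_1=\frac{\kappa S}{(1+b)\iota^2}.$$
By (B.1), $\iota\to0$ and $w_1\to\infty$ as $H'\to\infty$.

The MDP is given in the table. Switch states have two actions, and all other states have one. Rewards are zero unless stated.

| States | Transitions and rewards | Weight per pair |
|---|---|---|
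| Inputs $j\le n$ | Terminate. | $1$ |
| Host states $i\le p$ | As in Step 1. | $1$ |
| Switches $(i,l)$ | Action $a$ earns $\iota_0\ell_{ila}(0)$ and moves to input $j$ with probability $\iota_0\partial_j\ell_{ila}/\gamma$. | $w_2$ |
| Links $i\le p$ | Move to host state $i$ with probability $\iota/\gamma$, and to each switch $(i,l)$ with probability $L\iota/(\gamma\iota_0)$. | $w_1$ |
| Levels $1,\dots,H'$ above each link | Form a tower with that link as its base. | $w_2$ |

For large $H'$, the probabilities out of each pair sum to at most one, and all inflows are strictly below $\Lambda$.

*The limit $w_2\to\infty$.* Call the pairs of weight $w_2$ *stiff*. Their successors have one action each, so their residual vector $\delta_{\rm st}$ is affine in $Q$. Its linear part $B_{\rm st}$ consists of rows of the invertible matrix $A_\pi$, and thus has full row rank. In (3.1),
$$\dot\delta_{\rm st}=-w_2\kappa^{-1}B_{\rm st}B_{\rm st}^\top\mu_{\rm st}+O(1),\qquad\dot\mu_{\rm st}=w_2(\delta_{\rm st}-\mu_{\rm st}).$$

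Take these as the fast variables. As slow variables, take the remaining duals and the orthogonal projection of $Q$ onto the affine space $\mathcal V=\{\delta_{\rm st}=0\}$. The slow equations do not involve $w_2$, because the projection removes $B_{\rm st}^\top\mu_{\rm st}$. By (A.2) and Lemma A.3, it suffices to find a trap for the projected dynamics on $\mathcal V$.

*The dynamics on $\mathcal V$.* Write the input, host and link values as $\theta$, $Lq$ and $L\iota x$. On $\mathcal V$, the switch values are $\iota_0\ell_{ila}(\theta)$, and every state on level $l$ above link $i$ has value $\gamma^lL\iota x_i$. The Euclidean metric of the table therefore restricts to
$$d\theta^\top\Xi\,d\theta+L^2|dq|^2+(L^2/b)|dx|^2.$$
The input, host and link residuals are $\theta$, $LBq$ and $L\iota(x-q-\widehat G(\theta))$. Denote their duals by $\mu_{\rm in},\mu_{\rm ho},\mu_{\rm li}$. The projected dynamics are
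$$\begin{aligned}
\kappa\Xi\dot\theta&=w_1L\iota\,\widehat G'^{\top}\mu_{\rm li}-\mu_{\rm in},&\dot\mu_{\rm in}&=\theta-\mu_{\rm in},\\
\kappa L\dot q&=w_1\iota\,\mu_{\rm li}-B^\top\mu_{\rm ho},&\dot\mu_{\rm ho}&=LBq-\mu_{\rm ho},\\
\kappa L\dot x&=-bw_1\iota\,\mu_{\rm li},&\dot\mu_{\rm li}&=w_1\big[L\iota(x-q-\widehat G(\theta))-\mu_{\rm li}\big].
\end{aligned}$$

Make the invertible substitution
$$g=x-q,\qquad y=-x-bq,\qquad\nu=-\frac{B^\top\mu_{\rm ho}}{\kappa L},\qquad\lambda=\frac{(1+b)w_1\iota}{\kappa L}\,\mu_{\rm li}.$$
The equations become exactly (B.9), with $\lambda$ now a state variable obeying
$$\dot\lambda=w_1\big[S(g-\widehat G(\theta))-\lambda\big].$$
In these coordinates, $H'$ enters only through $w_1$. Step 4 and Lemma A.3 give a trap for large $H'$.

Fix such an $H'$, and then fix $w_2>w_1$ large. The inclusion (3.1) for this MDP now has a trap, whose readout is the values of the first $d$ input states.

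**Step 6. Two actions and a stationary distribution.** Give each one-action state a second action that terminates with reward $-R_1$. Choose $R_1$ so that $R_1-1$ exceeds the absolute value of every Q-entry on $K^+$.

While a new action's value is near $-R_1$, that action is not greedy. Its value and its dual then obey a separate stable affine system, by (A.2). For any positive weights on the new actions, the product of the old trap with small Lyapunov ellipses is therefore a trap.

Write $w(s,a)$ for the weights, and choose the new ones so large that
$$\Delta(s):=\sum_aw(s,a)-\sum_{\tilde s,a}w(\tilde s,a)P(s|\tilde s,a)>0\quad\text{for every }s.$$
At switch states this already holds, because $w_2>w_1$.

Next add $n_0$ *reservoir* states, and redirect every termination to a uniform reservoir state. Each reservoir state has two actions, with rewards $0$ and $-1$ and a common weight $w_3$. Both actions move to each old state $s$ with probability $\Delta(s)/(2n_0w_3)$, and otherwise to a uniform reservoir state. We check the three required properties.

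*Inflows.* A reservoir state has inflow at most $2+(\text{number of old pairs})/n_0$. Fix $n_0$ so that this is at most $\Lambda$. The inflow of an old state increases by $\Delta(s)/w_3$, so it stays below $\Lambda$ for large $w_3$.

*Stationarity.* The weighted flow into an old state $s$ is now $\sum_aw(s,a)$. The total weighted flow that used to terminate equals $\sum_s\Delta(s)$, so each reservoir state receives $2w_3$. Thus $\rho\propto w$ is stationary for the behavior policy $\pi_b(a|s)\propto w(s,a)$. Every state leads to the reservoir, and the reservoir leads to every state and has self-loops. The chain is therefore irreducible and aperiodic.

*The trap.* Treat the reservoir values and duals as fast variables. Near $Q=r$ and $\mu=0$ on the reservoir, the first action is greedy there. Let $A_0$ be the matrix $A_\pi$ of the isolated reservoir under that action. Then
$$\dot Q_{\rm res}=-w_3\kappa^{-1}A_0^\top\mu_{\rm res}+O(1),\qquad\dot\mu_{\rm res}=w_3\big[A_0(Q_{\rm res}-r)-\mu_{\rm res}\big]+O(1).$$
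The leading matrix is similar to (A.2) with $\Sigma=A_0A_0^\top/\kappa$.

The equations for the old variables do not depend on $w_3$, since it cancels against the transition probabilities out of the reservoir. At $Q_{\rm res}=r$ and $\mu_{\rm res}=0$, they are those of the terminating MDP. Lemma A.3 gives a trap for large $w_3$.

Fix such a $w_3$ and normalize the weights. Let $K$ be the resulting trap and $T$ its period. Set $\mathcal O=\operatorname{int}K$ and $\sigma=1/T$.

**Step 7. Noise.** We compare the iterates with the inclusion, as in Benaïm et al. (2005). Write $X_t=(Q_t,\mu_t)$, so that $X_{t+1}\in X_t+\beta_t(\Phi(X_t)+\xi_t)$, where $\Phi$ is the right side of (3.1). Let $\bar X$ be the linear interpolation on the clock $\sum\beta_t$.

The martingale differences $\xi_t$ are bounded when $X_t\in\mathcal N$. Doob's inequality therefore gives a constant $C'$ such that, for every $c>0$,
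$$\sup_t\Big|\sum_{i<t}\beta_i\xi_i\mathbb 1\{X_i\in\mathcal N\}\Big|\le c\tag{B.10}$$
with probability at least $1-C'c^{-2}\sum_t\beta_t^2$.

We claim that some $c>0$ has the following deterministic property. Suppose that (B.10) holds, that $\sup_t\beta_t\le c$, and that $\bar X$ has stayed in $\mathcal N$ up to a time at which it lies in $K$. Then the path restarted at that time stays in $\mathcal N$ for time $2T$ and satisfies condition 2 of Definition A.1.

If not, take a sequence of failures with $c\to0$, each stopped at $\partial\mathcal N$. These paths are uniformly Lipschitz. Up to an error $O(c)$, their increments are integrals of selections of $\Phi$ at points within $O(c)$ of the path. By Fact C.1 their limits solve (3.1), which contradicts Lemma A.2.

Apply the claim successively at times $0,T,2T,\dots$. It shows that $\bar X$ stays in $\mathcal N$ forever, and that (A.1) holds for all $t\ge0$ and $s\in[0,T]$. This gives (4.1).

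Finally, choose $C\ge(1+C')c^{-2}$ large enough to bound $\mathcal N$. The probability bound in the theorem is vacuous unless $C\sum_t\beta_t^2<1$, and in that case $\sup_t\beta_t\le c$ holds automatically. ∎

## C Standard Facts

**Fact C.1** (Aubin & Cellina, 1984, §1.4, Theorem 1). Let $\Phi$ be regular. Suppose that, on a bounded time interval, $U_j\to U$ uniformly within a compact subset of the domain of $\Phi$, that $V_j(t)\in\Phi(U_j(t))$ almost everywhere, and that $V_j\to V$ weakly in $L^1$. Then $V(t)\in\Phi(U(t))$ almost everywhere.

**Fact C.2** (Chain rule). Let $\phi$ be finite and convex, and let $x(t)$ be absolutely continuous. For almost every $t$, we have $(\phi\circ x)'(t)=\langle p,\dot x(t)\rangle$ for all $p\in\partial\phi(x(t))$. Indeed, $s\mapsto\phi(x(s))-\langle p,x(s)\rangle$ is minimized at $s=t$.

**Fact C.3** (Rockafellar, 1970, Theorem 24.5). Let finite convex functions $\phi_j$ converge pointwise on an open convex set to a continuously differentiable function $\phi$. If $x_j\to x$ in that set and $p_j\in\partial\phi_j(x_j)$, then $p_j\to\nabla\phi(x)$. Consequently, the subgradients converge to $\nabla\phi$ uniformly on compact subsets.
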